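# Log-Concavity and the Limits of Posterior Sampling in a Partially Observed Queuing Model

Claude

*Autonomous unpublished manuscript*

## Abstract

We study which kinds of observation noise allow efficient inference about arrivals and departures in an $M_t/G/\infty$ queue that is seen only through counts. Winner, Bernstein and Sheldon treat binomial noise and use log-concavity to speed up each step of a Gibbs sampler. We show that log-concavity is close to necessary for any efficient sampler. Fix an observation model and a lifespan distribution with a maximum age, both subject to mild regularity conditions, and count population sizes in unary. Under the randomized exponential time hypothesis, approximate posterior sampling is possible in worst-case polynomial time if and only if the likelihood of every count is log-concave in the abundance above some fixed level. For zero-inflated binomial counts, under the same hypothesis, the optimal running time on inputs of size $s$ is $s^{\Theta(\log s)}$. For beta-binomial and negative binomial counts, no polynomial-time sampler exists unless NP = RP.

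## 1. Introduction

We study inference for a transient population that is counted from time to time. Individuals arrive according to a Poisson process and stay for independent lifespans. The goal is to sample the hidden arrivals and departures from their posterior distribution given the counts.

Winner et al. (2015) gave a latent variable formulation of this problem and a Gibbs sampler for it. Their method is meant for general lifespans, but it uses one specific observation model, in which every individual is detected with a known probability $\alpha$. They prove that the one-dimensional distributions met by the sampler are log-concave, which makes each step fast.

Ecologists often need other observation models. A survey may fail entirely, which gives zero-inflated counts (T. Martin et al., 2005). Detection may vary between surveys, which gives beta-binomial counts (J. Martin et al., 2011). Other overdispersion is commonly described by the negative binomial distribution (Lindén & Mäntyniemi, 2011). Each change replaces a single factor in the likelihood, so one might expect it to cost only a slower Gibbs step.

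Our main contribution is a lower bound showing that the cost is much larger and applies to every algorithm. Suppose that lifespans have a maximum age and that the regularity conditions of Section 3 hold. If the likelihood of just one count fails to be log-concave at just one sufficiently large abundance $\nu$, then sampling takes time $s^{\Omega(\nu)}$ under the randomized exponential time hypothesis (rETH). We also give a matching algorithm: if log-concavity never fails above abundance $c$, then time $s^{O(c+1)}$ suffices. For the common models and these lifespans, the outcome is as follows.

| Observation model | Worst-case sampling time | Lower bound assumes |
|---|---|---|
| Binomial, Poisson | polynomial | (none needed) |
| Zero-inflated binomial | $s^{\Theta(\log s)}$ | rETH |
| Beta-binomial, negative binomial | not polynomial | NP ≠ RP |

The lower bounds hold for deterministic, uniform and truncated exponential lifespans, among others, and for both Poisson and fixed population sizes. The upper bounds are for Poisson arrivals. All results concern worst-case inputs.

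## 2. Related Work

The population model goes back to Zonneveld (1991) in ecology and is analyzed as a queue by Eick et al. (1993). Winner & Sheldon (2016), Winner et al. (2017) and Zaiser et al. (2023) use generating functions for exact inference in count models with a small Markov state. Exponential lifespans give such a model, since the abundances then form a Markov chain whatever the observation noise. A lower bound therefore needs some condition on lifespans.

Approximate inference is NP-hard in general Bayesian networks (Dagum & Luby, 1993), and so is flow optimization with concave costs (Guisewite & Pardalos, 1990). In those results the reduction chooses the network and its factors. Here the lifespan distribution and the observation model are fixed in advance, and each observation concerns the whole population. We are not aware of an earlier classification in this setting.

We borrow two standard devices. The first is to amplify weights until a sampler solves a search problem (Jerrum et al., 1986). The second is to group the clauses of a formula in order to obtain lower bounds on exponents (Megiddo & Vishkin, 1988; J. Chen et al., 2006).

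Our upper bound uses the approximation scheme of X. Chen & Liu (2026) for integer flows with log-concave weights, together with the classical translation of interval constraints into flows (Veinott & Wagner, 1962). The fully log-concave case follows quickly from these. We add a decomposition that handles failures of log-concavity at small abundances.

## 3. Generative Model

Births follow a Poisson process whose intensity $\lambda(t)$ is a step function with rational breakpoints and values and finite integral $\Lambda$. Lifespans are independent copies of a random variable $Z$. An individual born at time $S$ is alive on $[S,S+Z)$.

Surveys take place at rational times $t_1\le\dots\le t_T$. We allow replicate surveys at one time, although Section 4.4 shows that this is not needed. The times define intervals $I_i=(t_i,t_{i+1}]$, with $t_0=-\infty$ and $t_{T+1}=\infty$.

Following Winner et al. (2015), let $q(i,j)$ count the individuals born in $I_i$ who die in $I_j$. These are independent Poisson variables, with means that we denote $\lambda(i,j)$. The abundance at survey $k$ is $n_k=\sum_{i<k\le j}q(i,j)$. Given the abundances, the counts $y_k$ are independent with distributions $K(\cdot\mid n_k)$. Thus

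$$p(\mathbf q\mid\mathbf y)\propto\prod_{i\le j}\frac{\lambda(i,j)^{q(i,j)}}{q(i,j)!}\prod_k K(y_k\mid n_k).$$

Throughout, the observation model $K$ is fixed and satisfies three conditions.

- **(K1)** For each $y$, the set $\{n:K(y\mid n)>0\}$ is an interval of integers containing $y$.
- **(K2)** There are constants $\mu>0$, $\mu_0$ and $C_1$ such that $K(\cdot\mid n)$ has mean $\mu n+\mu_0$ and second moment at most $C_1(n+1)^2$.
- **(K3)** $K(y\mid n)$ can be computed to relative error $2^{-b}$ in time polynomial in $y+n+b$.

Computed values are written as fractions. Zeros are therefore recognized exactly, and nonzero values are at least $2^{-\mathrm{poly}}$. All models in the table above satisfy these conditions when their parameters are rational.

The lifespan distribution is also fixed. Our lower bounds use the first of the following conditions, and our upper bounds use the second.

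- **(L1)** There is a maximum age, scaled to be 1, with $\Pr(Z\le1)=1$ and $\Pr(Z>1-\delta)\ge2^{-C_2/\delta}$ for some constant $C_2$ and all $0<\delta<1$.
- **(L2)** The means $\lambda(i,j)$ can be computed to relative error $2^{-b}$ in time polynomial in $b$ and the input size.

Both hold for $Z=1$, for the uniform distribution on $[0,1]$, and for an exponential distribution with rational rate conditioned on $[0,1]$.

The **input** consists of the intensity, the survey times and the counts. Its **size** $s$ is its length in bits plus $\lceil\Lambda\rceil+\sum_ky_k$. An **$\varepsilon$-sampler** is a randomized algorithm whose output is within total variation distance $\varepsilon$ of $p(\mathbf q\mid\mathbf y)$ whenever $p(\mathbf y)>0$.

For $n\ge1$, we measure the failure of log-concavity by

$$\Delta(y,n)=\ln\frac{K(y\mid n-1)\,K(y\mid n+1)}{K(y\mid n)^2}.$$

We set $\Delta(y,n)=-\infty$ if the numerator vanishes. Otherwise the denominator is positive by (K1). The **threshold** of $K$ is

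$$c(K)=\sup\{n:\Delta(y,n)>0\text{ for some }y\},$$

with $\sup\emptyset=0$. It is finite exactly when all the sequences $K(y\mid\cdot)$ are log-concave from some common point on.

## 4. Inference

We first show that any observation model can impose nearly hard constraints on abundance. We then use one failure of log-concavity to turn these constraints into a computation, and finally give the matching algorithm.

We use rETH in the following form. There is $\delta_0>0$ such that no bounded-error randomized algorithm decides satisfiability of 3-CNF formulas with $m$ clauses in time $O(2^{\delta_0m})$. This is equivalent to the version stated in terms of variables by the sparsification lemma (Impagliazzo et al., 2001).

### 4.1. Hard Constraints

A suitable list of replicate counts favors one chosen abundance over all others at once.

**Lemma 1.** *Given $n\ge0$, one can compute in time polynomial in $n$ a list of counts $u_1,u_2,\dots$, with polynomial length and entries, such that $G_n(n')=\prod_iK(u_i\mid n')$ satisfies $G_n(n)>0$ and $G_n(n')\le G_n(n)/2$ for all $n'\ne n$.*

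*Proof.* Fix $n'\neq n$. Write $P_y=K(y\mid n)$, $P'_y=K(y\mid n')$ and $A=\sum_y\sqrt{P_yP'_y}$. By (K2) and Cauchy–Schwarz,

$$\begin{aligned}\mu^2(n-n')^2&=\Big(\sum_y y\big(\sqrt{P_y}-\sqrt{P'_y}\big)\big(\sqrt{P_y}+\sqrt{P'_y}\big)\Big)^2\\&\le4C_1(1-A)\big((n+1)^2+(n'+1)^2\big).\end{aligned}$$

Both $n+1$ and $n'+1$ are at most $(n+2)|n-n'|$. Hence $A\le1-g$ for a rational $g\in(0,\tfrac12]$ that does not depend on $n'$ and has $1/g=O((n+1)^2)$.

By Markov's inequality, choose an integer $Y=\mathrm{poly}(n)$ with $\sum_{y>Y}P_y\le g/4$. Put $m=\lceil8(Y+1)/g\rceil$. For each $y\le Y$, use (K3) to find a nonnegative integer $m_y$ with $mP_y-2\le m_y\le mP_y$, and put $m_y$ copies of $y$ in the list. The length of the list is $m'=\sum_ym_y\ge m(1-g/2)$.

Only counts with $P_y>0$ appear, so $G_n(n)>0$. The inequality of arithmetic and geometric means gives

$$\Big(\frac{G_n(n')}{G_n(n)}\Big)^{1/(2m')}\le\frac1{m'}\sum_{y:\,m_y>0}m_y\sqrt{P'_y/P_y}\le\frac{mA}{m'}\le\frac{1-g}{1-g/2}\le1-\frac g2.$$

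The ratio $G_n(n')/G_n(n)$ is therefore at most $e^{-gm'}\le e^{-4}$. □

### 4.2. Lower Bound

Our main result is the following.

**Theorem 1.** *Assume rETH. There are constants $\gamma>0$ and $\nu_0$, independent of the model, with the following property. If (L1) holds and $\Delta(y^*,\nu)>0$ for some count $y^*$ and some $\nu\ge\nu_0$, then no $\frac12$-sampler runs in time $O(s^{\gamma\nu})$. In particular, if (L1) holds and $c(K)=\infty$, then no $\frac12$-sampler runs in polynomial time.*

We prepare for the proof with two lemmas. The first encodes the independent set problem in a simple program, and the second simulates the program in the queue.

A **program** is a sequence of $L$ instructions acting on a row of $W$ counters. The counters hold nonnegative integers and start at zero. There are four kinds of instruction.

- **Add**$(a,d)$ adds the integer $d$, possibly negative, to counter $a$.
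- **Mix**$(a)$, for $a<W$, redistributes the contents of counters $a$ and $a+1$ in any way that preserves their sum.
- **Zero**$(a)$ changes nothing and requires counter $a$ to be zero.
- **Test**$(a)$ changes nothing.

A **run** is a sequence of nonnegative counter vectors, one after each instruction, that obeys these rules. A run is **accepting** if no counter equals 1 at a moment when it is tested. The **total** after an instruction is the sum of the amounts added so far. It equals the sum of the counters in every run.

**Lemma 2.** *Given a graph on $M$ vertices and integers $1\le\kappa\le M$ and $\nu\ge2\kappa$, one can construct a program with $W=3(M+3)$ and $L=O(M^3)$, not ending in a Mix, such that:*

*(i) the total always lies in $[0,\nu+3]$ and equals $\nu+1$ at every Test;*

*(ii) in every run, a counter is at most 2 when it is tested;*

*(iii) an accepting run exists if and only if the graph has an independent set of size $\kappa$, and the final vector of any accepting run displays such a set.*

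*Proof.* To *pour* a counter into a neighbor, Mix the two and then apply Zero to the first. Group the counters into triples, and call the first counter of each triple a *register*. The other two are scratch space and are zero before and after each of the following operations.

*Share* redistributes two consecutive registers $a$ and $a+3$ arbitrarily. Pour $a$ into $a+1$ and then into $a+2$, apply Mix$(a+2)$, and pour $a+2$ back to $a$ in two steps.

*Cap$_d$* requires the value $x$ of register $a$ to be at most $d$ and preserves it. Apply Add$(a+1,d)$ and Mix$(a+1)$, so that the triple holds $(x,v,d-v)$ with $0\le v\le d$. Pour $a$ into $a+1$, then apply Add$(a+1,-d)$ and Zero$(a+1)$. This forces $v=d-x$, which is possible exactly when $x\le d$. The triple now holds $(0,0,x)$, and we pour $x$ back to $a$.

*Pair* is Cap$_2$ followed by a Test of the register. In an accepting run it allows exactly the values 0 and 2. These will be the only Tests, which proves (ii).

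Next consider two consecutive registers in an accepting run: a *token* with value in $\{0,1\}$ and a *vertex* with value in $\{0,2\}$. Their sum determines both values, which gives two further operations.

*Swap* applies Share, then Pair at the token's position and Cap$_1$ at the vertex's position. The only accepting outcome is that the two values change places.

*Exclude* applies Share, Cap$_0$ to the token and Cap$_2$ to the vertex, followed by Share, Cap$_1$ to the token and Pair to the vertex. It can be passed exactly when the sum is not 3, and it restores both values.

The program uses one spare register, two token registers and $M$ vertex registers, in that order. It adds $\nu-2\kappa$ to the spare register, 1 to the first token and $2\kappa$ to the first vertex. It then applies Share to consecutive vertices from left to right, and Pair to each vertex. The accepting outcomes are exactly the choices of $\kappa$ vertices with value 2, the rest having value 0.

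For each edge $uv$ with $u<v$, the program does the following.

1. Share the two tokens, so that exactly one has value 1.
2. Swap the right token rightward until it is immediately left of $v$. Then Swap the left token until it is immediately left of $u$.
3. Apply Exclude at $u$ and at $v$.
4. Undo the swaps in reverse order.

This block can be passed exactly when $u$ or $v$ has value 0, and it preserves all vertex values. This proves (iii).

After the three initial additions, the total differs from $\nu+1$ only inside a Cap, where it rises by at most 2. This proves (i). Each edge uses $O(M)$ instructions, and every operation ends in a Zero or a Test. □

**Lemma 3.** *Assume (L1), and suppose $\Delta=\Delta(y^*,\nu)>0$. Given a graph on $M$ vertices and $1\le\kappa\le\min(M,\nu/2)$, one can construct an input with the following property. If the graph has an independent set of size $\kappa$, then $p(\mathbf y)>0$, and with posterior probability at least $0.9$ such a set can be read off from $\mathbf q$.*

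*The construction time and input size are polynomial in $M+\nu+y^*+1/\Delta$. For fixed $y^*$ and $\nu$ they are $O(M^D)$, where $D$ is an absolute constant.*

*Proof.* Take the program of Lemma 2. Each counter value will be the size of a birth cohort, and each instruction will take about one maximum lifespan.

**Slots.** Put $J=LW$ and $h=1/(W-\frac12)$. For $1\le j\le J$, slot $j$ is the time interval $((j-1)h,jh]$. Slot $j=(\ell-1)W+a$ represents counter $a$ after instruction $\ell$. Call it *closed* if instruction $\ell$ is Zero$(a)$, and a *test slot* if instruction $\ell$ is Test$(a)$.

Call $j$ a *checkpoint* unless instruction $\ell$ is Mix$(a)$. Its *target* $\bar n_j$ is the total after instruction $\ell$, with one exception: if that instruction is Add$(a',d)$ with $a'>a$, the target is the total before it.

Let $x_j$ be the number of births in slot $j$, with $x_j=0$ for $j\le0$. Then $\mathbf x$ is a run if and only if it vanishes on closed slots and

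$$x_{j-W+1}+\dots+x_j=\bar n_j\quad\text{at every checkpoint }j.\tag{1}$$

To see this, subtract the equations at consecutive checkpoints, treating 0 as a checkpoint with target 0. If $j-1$ and $j$ are both checkpoints, the difference says that $x_j-x_{j-W}$ is $d$ at the slot of an Add$(a,d)$ and zero otherwise. Across an omitted checkpoint $j$, it says that $x_j+x_{j+1}=x_{j-W}+x_{j+1-W}$.

Let $r_j$ be the number of checkpoints among $j,\dots,j+W-1$. Every multiple of $W$ up to $J$ is a checkpoint, so $r_j\ge1$. Let $V$ be the sum of all targets, and let $B=\sum_{\ell=1}^L\bar n_{\ell W}$. By (1), every run satisfies

$$\sum_jr_jx_j=V,\qquad\sum_jx_j=B.\tag{2}$$

**Births and surveys.** The parameters $R$, $\eta\in(0,1]$ and $R'$ will be chosen in that order, with $R$ even. Write $K_\pm=K(y^*\mid\nu\pm1)$. Approximate $K_+/K_-$ within a factor $2^{1/R}$ and raise the result to the power $R/2$. This gives a rational $\tau$ with

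$$\tfrac12\le\tau^2K_-^R/K_+^R\le2.$$

Put $\bar\tau=\max(1,\tau)$ and $\theta=\eta/(J\bar\tau)$. In slot $j$ the intensity is constant on $[(j-\frac14)h,(j-\frac18)h]$ and zero elsewhere, and its integral is

$$\lambda_j=\begin{cases}0&\text{if slot $j$ is closed,}\\\tau\theta^{r_j}&\text{if slot $j$ is a test slot,}\\\theta^{r_j}&\text{otherwise.}\end{cases}$$

There are no births outside the slots. Note that $\Lambda\le\sum_j\lambda_j\eta^{-r_j}\le1$.

For each checkpoint $j$, place at time $jh$ surveys reporting $R'$ copies of the list that Lemma 1 gives for $\bar n_j$. For each test slot $j$, place at time $(j-\frac12)h$ a further $R$ surveys, each reporting $y^*$.

An individual born in slot $j$ is dead by time $(j+W-\frac58)h$. It can therefore be alive only at the $r_j$ checkpoints among $j,\dots,j+W-1$. Call it *full-term* if it is alive at all of them. A lifespan above $(W-\frac34)h=1-h/4$ suffices. By (L1), each individual is full-term with probability at least $\rho=2^{-4C_2W}$.

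**Unwanted histories.** Let $\Pi=\prod_jG_{\bar n_j}(\bar n_j)^{R'}$, with the product over checkpoints. Define the *weight* of an event $E$ concerning the population to be $\Pr(E,\mathbf y)/\Pi$. Posterior probabilities are proportional to weights.

Let $E_1$ be the event that the abundance at some checkpoint misses its target. By Lemma 1, its weight is at most $2^{-R'}$.

Let $E_2$ be the event that all targets are met but some individual is not full-term. Counting pairs of an individual and a checkpoint at which it is alive gives $\sum_jr_jx_j\ge V+1$ on $E_2$. By Markov's inequality, the weight of $E_2$ is at most

$$\eta^{V+1}\,\mathbb E\big[\eta^{-\sum_jr_jx_j}\big]\le\eta^{V+1}\exp\Big(\sum_j\lambda_j\eta^{-r_j}\Big)\le e\,\eta^{V+1}.$$

**Runs.** If everyone is full-term, the abundance at checkpoint $j$ is the left side of (1). The complement of $E_1\cup E_2$ is thus the event that $\mathbf x$ is a run and everyone is full-term.

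On this event, consider the surveys in the middle of a test slot $j$. The cohorts of slots up to $j-W$ are dead, and the cohort of slot $j$ is not yet born. The cohorts in between are alive, because they survive to checkpoint $j$. The abundance is therefore $\nu+1-x_j$, where $x_j\le2$ by Lemma 2. Define

$$\psi(x)=\tau^xK(y^*\mid\nu+1-x)^R/K_+^R.$$

Then $\psi(0)=1$ and $\psi(2)\in[\frac12,2]$, whereas

$$\psi(1)=\sqrt{\psi(2)}\,e^{-R\Delta/2}\le2e^{-R\Delta/2}.$$

This is the only place where the failure of log-concavity is used.

By (2), a given run $\mathbf x$ with everyone full-term has weight

$$e^{-\Lambda}\,\theta^VK_+^{RL_0}\,\rho_{\mathbf x}\prod_j\frac1{x_j!}\prod_{\text{test slots }j}\psi(x_j).$$

Here $L_0\le L$ is the number of Tests, and $\rho_{\mathbf x}\in[\rho^B,1]$ is the probability that everyone is full-term given $\mathbf x$. Each accepting run thus has weight at least

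$$U=\theta^VK_+^{RL_0}u,\qquad\text{where }u=\frac{\rho^B}{3\cdot2^LB!}.$$

There are at most $J^B$ runs. Those that are not accepting have total weight at most $\theta^VK_+^{RL_0}J^B2^Le^{-R\Delta/2}$.

**Parameters.** Choose $R$, then $\eta$, then $R'$, so that

$$J^B2^Le^{-R\Delta/2}\le\frac u{30},\qquad e\,\eta\le\frac{K_+^{RL_0}u}{30(J\bar\tau)^V},\qquad2^{-R'}\le\frac U{30}.$$

The non-accepting runs, $E_2$ and $E_1$ then each have weight at most $U/30$. If an accepting run exists, it follows that $p(\mathbf y)>0$ and that $\mathbf x$ is an accepting run with posterior probability at least $10/11$.

The last instruction is not a Mix, so each of the last $W$ slots lies between two checkpoints. Hence $\mathbf q$ determines the final counter vector, and with it the independent set.

Finally, $J$, $B$, $V$ and $\log(1/u)$ are polynomial in $M+\nu$. So $R$, $\log(1/\eta)$ and $R'$ can be taken polynomial in $M+\nu+y^*+1/\Delta$, with $1/\eta$ a power of two. For fixed $y^*$ and $\nu$, the construction needs only finitely many lists from Lemma 1, finitely many constants, and $O(\log M)$ digits of $K_+/K_-$. The model then affects the implied constant but not the exponent $D$. □

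*Proof of Theorem 1.* Given a 3-CNF formula with $m\ge\kappa$ clauses, divide the clauses into $\kappa$ groups of size at most $\lceil m/\kappa\rceil$. Create a vertex for each group and each assignment to that group's variables that satisfies its clauses. Join two vertices if they belong to the same group or disagree on a variable. The graph has

$$M\le\kappa\,8^{\lceil m/\kappa\rceil}\tag{3}$$

vertices, and it has an independent set of size $\kappa$ exactly when the formula is satisfiable. If $M<\kappa$, reject.

Otherwise apply Lemma 3, run the sampler for at most its stated time, and accept if its output displays an independent set of size $\kappa$. An unsatisfiable formula is never accepted. A satisfiable one is accepted with probability at least $0.9-0.5=0.4$, and three repetitions raise this above $2/3$.

Take $\kappa=\lfloor\nu/2\rfloor$, which is at least $\nu/3$ for $\nu\ge2$. We may assume $D\ge3$, which covers the cost of building the graph. By (3), a sampler with running time $O(s^{\gamma\nu})$ decides satisfiability in time

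$$O\big(2^{9Dm/\nu}+2^{9D\gamma m}\big).$$

This contradicts rETH for $\gamma=\delta_0/(9D)$ and $\nu\ge\nu_0=\max(2,1/\gamma)$. □

### 4.3. Log-Concavity and Efficient Sampling

The linear growth of the exponent in Theorem 1 is optimal. The following upper bound also tolerates very small failures of log-concavity, which we will need for zero-inflated counts.

**Theorem 2.** *Assume (L2). There is a polynomial $P$ with the following property. Given $0<\varepsilon<1$ and an integer $c\ge0$ such that $\Delta(y,n)\le1/P(s/\varepsilon)$ for all $y$ and all $n>c$, one can sample within total variation distance $\varepsilon$ of the posterior in time $(2T)^{4c}\,\mathrm{poly}(s/\varepsilon)$. If $c(K)$ is finite, one may always take $c=c(K)$.*

The proof appears in the supplementary material. It cuts the timeline at the surveys where fewer than $c$ individuals are alive, and solves a log-concave flow problem between successive cuts. Together the two theorems classify all observation models satisfying (K1)–(K3).

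**Corollary 1.** *Assume rETH, (L1) and (L2). A polynomial-time $\frac12$-sampler exists if and only if $c(K)<\infty$.*

### 4.4. Modifications for Fixed Population Size and Distinct Times

Winner et al. (2015) mainly work with a fixed number $N$ of individuals. Our lower bounds hold in that model too, with $N$ replacing $\Lambda$ in the input size. In Lemma 3, take $N=B$ and birth density $\lambda(t)/\Lambda$. This conditions the Poisson model on having $B$ births. By (2), every run has $B$ births, so the posterior probability of an accepting run cannot decrease.

The lower bounds also hold with distinct survey times. Spread each of the at most $2J$ groups of replicates over an interval of length $\zeta<h/8$ that starts at the original time. Births and deaths both have intensity at most $\sup_t\lambda(t)$. The probability that any of them falls in one of these intervals is therefore at most $4J\zeta\sup_t\lambda(t)$, and outside this event the likelihood is unchanged. A value of $\zeta$ with polynomially many bits makes the probability at most $\Pi U/1000$, which preserves the bound $0.9$ in Lemma 3.

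## 5. Examples

We now apply the results to specific observation models. Throughout, (L1) and (L2) hold and the parameters of named distributions are fixed rationals.

**Binomial and Poisson counts.** For $0<\alpha\le1$, the sequences $\binom ny\alpha^y(1-\alpha)^{n-y}$ and $e^{-\alpha n}(\alpha n)^y/y!$ are log-concave in $n$. Hence $c(K)=0$, and Theorem 2 gives a polynomial-time sampler. This is a different algorithm from the Gibbs sampler of Winner et al., and it implies no mixing bound for that chain.

**Overdispersed counts.** Here log-concavity fails at every level, by an inverse polynomial amount.

**Corollary 2.** *For beta-binomial or negative binomial counts, there is no polynomial-time $\frac12$-sampler unless NP = RP.*

*Proof.* For the beta-binomial model with parameters $a,b>0$, we have $K(0\mid n)=\prod_{i=0}^{n-1}\frac{b+i}{a+b+i}$, so

$$e^{\Delta(0,n)}=1+\frac a{(a+b+n)(b+n-1)}.$$

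For the negative binomial model with mean $\mu n$ and shape $\phi>0$, we have $K(0\mid n)=(1+\mu n/\phi)^{-\phi}$, so

$$e^{\Delta(0,n)}=\Big(1-\frac{\mu^2}{(\phi+\mu n)^2}\Big)^{-\phi}.$$

In both cases $\Delta(0,n)=\Theta(n^{-2})$. Lemma 3 with $y^*=0$ and $\nu=2\kappa$ is then a polynomial-time reduction from the independent set problem, with one-sided error. □

**Zero-inflated counts.** Suppose that each survey fails and reports zero with probability $\pi\in(0,1)$, and is otherwise binomial with $\alpha\in(0,1)$. This model has intermediate complexity.

**Corollary 3.** *For zero-inflated binomial counts there is an $\varepsilon$-sampler with running time $(s/\varepsilon)^{O(\log s)}$. Under rETH there is $\gamma'>0$ such that no $\frac12$-sampler runs in time $O(s^{\gamma'\log s})$.*

*Proof.* The likelihood of each count $y\ge1$ is log-concave. With $\beta=1-\alpha$, we have $K(0\mid n)=\pi+(1-\pi)\beta^n$, and so

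$$e^{\Delta(0,n)}=1+\frac{\pi(1-\pi)\alpha^2\beta^{n-1}}{K(0\mid n)^2}.$$

Thus $\Delta(0,n)=\Theta(\beta^n)$. Theorem 2 applies with $c=O(\log(s/\varepsilon))$, which gives the upper bound.

For the lower bound, use the reduction in the proof of Theorem 1 with $\kappa=\lceil\sqrt m\rceil$, $\nu=2\kappa$ and $y^*=0$. Both $M$ and $1/\Delta(0,\nu)$ are $2^{O(\sqrt m)}$. By Lemma 3, the construction time and the input size are at most $2^{C\sqrt m}$ for a constant $C$. Taking logarithms to base 2, the sampler runs in time $O(2^{\gamma'C^2m})$. This contradicts rETH for $\gamma'=\delta_0/C^2$. □

**Random detection probability.** Suppose that each survey draws its own detection probability $\alpha$ independently from a distribution $H$ on $[0,1]$ with positive mean. Conditions (K1) and (K2) then hold automatically, and we assume (K3).

**Corollary 4.** *Under rETH, a polynomial-time $\frac12$-sampler exists if and only if $H$ is a point mass or is concentrated on $\{0,1\}$.*

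*Proof.* We have $K(0\mid n)=\mathbb E(1-\alpha)^n$. If the restriction of $H$ to $[0,1)$ is not concentrated at one point, strict Cauchy–Schwarz gives $\Delta(0,n)>0$ for every $n\ge1$.

Otherwise $H$ has mass $w$ at 1 and mass $1-w$ at some $\alpha_0<1$. If $w\in\{0,1\}$, then $c(K)=0$. If $0<w<1$ and $\alpha_0=0$, then $c(K)=1$.

If $0<w<1$ and $\alpha_0>0$, then $K(y\mid y)\ge w$ and $K(y\mid y+2)/K(y\mid y+1)\ge1-\alpha_0$, while $K(y\mid y+1)\to0$ as $y\to\infty$. Hence $\Delta(y,y+1)\to\infty$ and $c(K)=\infty$. Corollary 1 now settles every case. □

**Finite thresholds.** Fix $c\ge3$. Let the count be uniform on $\{0,\dots,n\}$ when $n<c$, and Binomial$(n,\frac12)$ when $n\ge c$. Then $\Delta(0,c)=\ln(2^{c-1}/c)>0$, and $c(K)=c$. Under rETH, the optimal exponent for this family is $\Theta(c)$ as $c\to\infty$.

## 6. Conclusion

For lifespans with a maximum age, under rETH and our regularity conditions, polynomial-time posterior sampling in the partially observed queue extends exactly to the observation models that are eventually log-concave. The binomial model of Winner et al. lies at the edge of this class. Any independent variation in the detection probability from survey to survey, other than all-or-nothing detection, takes the model outside it.

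Our hard inputs use rapidly varying birth rates and improbable counts, so they do not address data drawn from the model itself. We also leave open the case of unbounded non-Markovian lifespans, and whether Theorem 2 extends to a fixed population size.

## Supplementary Material

### 1. Proof of the Upper Bound

We use the following result.

**Flow theorem** (X. Chen & Liu, 2026, Corollary C.22). *Let a directed graph be given with an integer demand at each vertex. For each arc $a$, let a capacity $d_a$ and an explicit table $w_a(0),\dots,w_a(d_a)$ of nonnegative rationals be given. Suppose each table is nonzero and log-concave, with interval support. Then the sum of $\prod_aw_a(v_a)$ over all feasible integer flows $v$ has a fully polynomial randomized approximation scheme.*

Fixing the flow on an arc replaces its table by one supported at a single point, which is again admissible. By fixing arcs one at a time, we can therefore also sample flows approximately in proportion to their weights (Jerrum et al., 1986).

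*Proof of Theorem 2.* The diagonal entries $q(i,i)$ are independent of the counts and of the other entries. We sample them directly and consider only cells with $i<j$. Such a cell *covers* survey $k$ if $i<k\le j$.

**Truncation.** Among tables with positive posterior probability, take one with the fewest individuals. Removing any individual makes some factor $K(y_k\mid n_k)$ vanish. By (K1), each individual is therefore alive at a survey with $n_k\le y_k$, so the table has at most $\sum_ky_k\le s$ individuals. By (K3) and (L2), this table alone shows that $p(\mathbf y)\ge2^{-\mathrm{poly}(s)}$.

The prior probability of more than $Q$ births is at most $e^\Lambda2^{-Q}$. For some integer $Q=\mathrm{poly}(s)+O(\log(1/\varepsilon))$, conditioning on $n_k\le Q$ for all $k$ thus changes the posterior by at most $\varepsilon/4$.

**Rounding.** Let $\xi=\varepsilon/(100TQ^2)$, and choose $P$ with $P(s/\varepsilon)\ge1/\xi$. Replace each $\lambda(i,j)$ by a rational within a factor $e^\xi$. For $n\le Q$, let $f_k(n)$ be a rational within a factor $e^\xi$ of $K(y_k\mid n)$. Put $f_k(n)=0$ for $n>Q$.

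On the part of the support of $f_k$ with $n\ge c$, each ratio $f_k(n+1)/f_k(n)$ is at most $e^{5\xi}$ times the preceding ratio. Keep the first value of $f_k$ on this part, and replace the ratios by their running minima. This makes $f_k$ log-concave on $n\ge c$ and changes each value by a factor of at most $e^{5\xi Q^2}$.

A table now has at most $TQ$ individuals, so these steps change its weight by a factor of at most $e^{7\xi TQ^2}$. The distribution changes by at most $\varepsilon/4$.

**Decomposition.** Call survey $k$ *low* if $n_k<c$. We build a directed acyclic graph whose nodes are pairs $(k,\sigma)$, where $\sigma$ is a table on the cells covering $k$ with sum $|\sigma|<c$. There are at most $(T^2+1)^c\le(2T)^{2c}$ nodes for each $k$. Add a start node $(0,\emptyset)$ and an end node $(T+1,\emptyset)$, and put $f_{T+1}=1$.

Join $(k,\sigma)$ to $(k',\sigma')$ if $k<k'$ and the two tables agree on all cells that cover both surveys. For $k<m<k'$, let $o_m$ be the number of individuals in these tables who are alive at survey $m$, counting shared cells once. Give the arc the weight

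$$f_{k'}(|\sigma'|)\cdot\prod_{k\le i<k'\le j}\frac{\lambda(i,j)^{\sigma'(i,j)}}{\sigma'(i,j)!}\cdot\Phi,$$

where

$$\Phi=\sum_{\mathbf v}\ \prod_{k\le i<j<k'}\frac{\lambda(i,j)^{v(i,j)}}{v(i,j)!}\prod_{k<m<k'}f_m(o_m+v_m)\,\mathbf 1[o_m+v_m\ge c].$$

The sum is over tables $\mathbf v$ on the cells with $k\le i<j<k'$, and $v_m=\sum_{i<m\le j}v(i,j)$.

Each table $\mathbf q$ determines a path from start to end, obtained by listing its low surveys and its restrictions to the cells covering them. It also determines one table $\mathbf v$ for each arc of that path. Conversely, a path and a contributing table $\mathbf v$ for each of its arcs determine $\mathbf q$. Agreement between consecutive nodes is enough for consistency, because every cell covers a consecutive range of surveys.

Each cell factor and each survey factor occurs exactly once in this description. The product of the arc weights along a path is therefore the total weight of the tables that determine it.

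**Flows.** To estimate $\Phi$, form a network on the vertices $k,\dots,k'-1$ with zero demands and all capacities $Q$. It has two kinds of arc:

- for each $i<j$, an arc $i\to j$ with weights $v\mapsto\lambda(i,j)^v/v!$;
- for each $k<m<k'$, an arc $m\to m-1$ with weights $v\mapsto f_m(o_m+v)\mathbf 1[o_m+v\ge c]$.

Flow conservation is equivalent to the backward arc $m\to m-1$ carrying exactly $v_m$ for every $m$. Thus $\Phi$ is the weighted sum of flows. Every table is log-concave with interval support. If one is identically zero then $\Phi=0$, and otherwise the flow theorem applies.

**Sampling.** Estimate all arc weights to relative error $\varepsilon/(20(T+1))$, with total failure probability at most $\varepsilon/16$. Use dynamic programming to draw a path in proportion to its estimated weight. A path has at most $T+1$ arcs, so the estimates contribute at most $\varepsilon/8$ to the total variation error. Then sample the flow for each arc of the path, and the diagonal entries, with total error at most $\varepsilon/8$.

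All errors add up to less than $\varepsilon$. The graph has at most $(T+2)^2(2T)^{4c}$ arcs, and we may assume $c\le Q+1$, so the running time is $(2T)^{4c}\,\mathrm{poly}(s/\varepsilon)$. □
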